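# Finite Termination of Descent Methods Without Weak Sharp Minima

Claude

*Autonomous unpublished manuscript*

**Abstract:** The proximal point method is shown to terminate whenever the objective has positive slope along each normal to the solution set at the limit of the iterates. This pointwise condition is strictly weaker than boundedly weak sharp minimality and implies no Hölder error bound. Every terminating sequence obeys a bound on the sum of its step lengths whose constant depends only on the subdifferential at the limit. For each finite convex function this constant is the best possible, and no weaker growth condition ensures termination. If the solution set is polyhedral or has a smooth relative boundary, the condition is necessary and sufficient for termination from all starting points. It is also sufficient for the subgradient method.

**Key words:** *proximal point method, finite termination, weak sharp minima, normal cone*

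**Mathematics Subject Classification:** *90C25, 90C31, 65K05*

## 1 Introduction

Let $f$ be a proper closed convex function on $\mathbb R^n$. We are concerned with the problem

$$(\mathcal P)\qquad \text{minimize } f(x)\ \text{ over } x\in\mathbb R^n .$$

Its solution set $S$ is assumed to be non-empty, and its optimal value is normalized to $0$. From a point $x_1\in\mathbb R^n$ and step lengths $\lambda_i>0$, the proximal point method produces the unique sequence with

$$x_{i+1}=x_i-\lambda_{i+1}x^*_{i+1},\qquad x^*_{i+1}\in\partial f(x_{i+1}). \tag{1}$$

The method *terminates* if some $x_i$ lies in $S$, after which the sequence is constant. Our only requirement on the step lengths is

$$\sum_{i=2}^\infty\lambda_i=\infty . \tag{2}$$

Rockafellar [15] proved termination when $f$ is polyhedral or $0\in\operatorname{int}\partial f(z)$ for some $z$. Ferris [7] proved it when $S$ is a set of *weak sharp minima*, that is, when $f\ge\alpha\operatorname{dist}(\cdot,S)$ for some modulus $\alpha>0$. Deng [6, Theorem 2.1] showed that $x_N\notin S$ implies

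$$\sum_{i=2}^N\lambda_i\le\frac{f(x_1)}{\tau_N^2},\qquad\text{where }\ \tau_N=\min_{2\le i\le N}\frac{f(x_i)}{\operatorname{dist}(x_i,S)} . \tag{3}$$

He deduced termination under (2) for *boundedly* weak sharp minima [4], where a modulus is required on each bounded set.

For weak sharp minima, the right side of (3) can be replaced by $\operatorname{dist}(x_1,S)/\alpha$; see [3, Section 5.1] and [13], or the tight subgradient estimate of Gu and Yang [8]. There are versions for monotone operators, variational inequalities and inexact iterations [1, 11, 12, 18]. They too rest on a uniform sharpness constant, which keeps the residuals at non-optimal points away from zero. The augmented weak sharpness of [17] is a relaxation of a different kind, being a hypothesis on the sequence as well as on the problem.

We remove the need for a uniform constant. Theorem 2.1 gives an alternative that holds for every $f$. Either the method terminates at a point $z$, and $\tau_N$ stays above a positive number determined by $\partial f(z)$ alone, or the iterates approach their limit along normals to $S$ on which $f$ has slope zero. Excluding such normals therefore forces termination.

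Theorem 2.2 shows that, for finite $f$, both the constant and this growth condition are optimal. Theorem 2.3 gives necessary conditions for termination. They yield a complete characterization for polyhedral and for smooth solution sets, including a converse of Ferris's theorem in the polyhedral case. For arbitrary $S$ our condition is not necessary, and Example 2.2 shows that no characterization in terms of $S$ and the subdifferentials on $S$ exists. Section 3 treats the subgradient method.

One ingredient is due to Rockafellar [16, Theorem 2.3], who showed in a study of linear convergence that proximal iterates approach the solution set normally. Bauschke, Krishan Lal and Wang [2, Theorem 3.1] extended this to Fejér monotone sequences. Lemma 2.2 below uses their argument.

We use standard convex analysis [14] freely. The symbols $\Pi_C$, $N_C(z)$ and $\mathbb B$ denote the projection onto $C$, the normal cone to $C$ at $z$ and the closed unit ball, and $t_+=\max\{t,0\}$. The subspace parallel to $\operatorname{aff}S$ is denoted by $E$.

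## 2 Proximal Point Method

For $z\in S$ we have $0\in\partial f(z)\subset N_S(z)$. Let $K(z)\subset N_S(z)$ be the closed cone generated by $\partial f(z)$, and put

$$\sigma_z(d)=\sup_{v\in\partial f(z)}\langle v,d\rangle,\qquad \beta(z)=\inf\{\sigma_z(d)\mid d\in K(z),\ \|d\|=1\}.$$

We use the conventions $\inf\emptyset=\infty$ and $c/\infty=0$. The function $\sigma_z$ is non-negative, positively homogeneous and lower semicontinuous. It equals $f'(z;\cdot)$ when $f$ is finite. By the subgradient inequality,

$$f(x)\ge\sigma_z(x-z)\qquad\forall x\in\mathbb R^n. \tag{4}$$

A *flat normal* at $z$ is a unit vector $d\in N_S(z)$ with $\sigma_z(d)=0$. We call $f$ *normally sharp at* $z$ if there is no flat normal at $z$. If this holds at every $z\in S$, we call $S$ a set of *normally sharp minima*. This is essentially the directional derivative criterion of Burke and Ferris [5] for weak sharp minima, with the uniformity in $z$ dropped.

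The first lemma shows that $\beta(z)$ is positive without any hypothesis on $f$.

**Lemma 2.1** *Let $z\in S$.*

*(a) $\beta(z)>0$.*

*(b) If $f\ge\alpha\operatorname{dist}(\cdot,S)$ near $z$ for some $\alpha>0$, then $f$ is normally sharp at $z$ and $\beta(z)\ge\alpha$.*

*Proof.* (a) Suppose that a unit vector $d\in K(z)$ has $\sigma_z(d)=0$. Then $\langle v,d\rangle\le0$ for all $v\in K(z)$, which fails for $v=d$. So $\sigma_z$ is positive on the compact set of unit vectors of $K(z)$, and its infimum there is positive by lower semicontinuity.

(b) For a unit vector $d\in N_S(z)$ and $x$ near $z$, we have $f(x)\ge\alpha\operatorname{dist}(x,S)\ge\alpha\langle d,x-z\rangle$. By convexity $\alpha d\in\partial f(z)$, so $\sigma_z(d)\ge\alpha$. □

**Lemma 2.2** *Let $y_k\to z\in S$ with $r_k=\|y_k-z\|>0$. Suppose that $f(y_k)=o(r_k)$ and that, for each $s\in S$,*

$$\|z-s\|^2\le\|y_k-s\|^2+o(r_k).$$

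*Then every cluster point of $\{(y_k-z)/r_k\}$ is a flat normal at $z$.*

*Proof.* Expanding the square gives $2\langle y_k-z,s-z\rangle\le r_k^2+o(r_k)$. For $v\in\partial f(z)$ we also have $\langle v,y_k-z\rangle\le f(y_k)=o(r_k)$. Divide both inequalities by $r_k$. Any cluster point $d$ then satisfies $\langle d,s-z\rangle\le0$ for all $s\in S$ and $\langle v,d\rangle\le0$ for all $v\in\partial f(z)$. □

We next recall some standard properties of (1); compare [6, 9]. Write $\delta_i=\operatorname{dist}(x_i,S)$. For $i\ge2$ and $s\in S$, the subgradient inequality at $x_i$ gives

$$f(x_i)\le\|x_i^*\|\,\delta_i, \tag{5}$$

$$f(x_{i-1})\ge f(x_i)+\|x_i^*\|\,\|x_{i-1}-x_i\|, \tag{6}$$

$$\|x_{i-1}-s\|^2\ge\|x_i-s\|^2+2\lambda_if(x_i)+\lambda_i^2\|x_i^*\|^2. \tag{7}$$

Monotonicity of $\partial f$ gives $\langle x_i^*-x_{i+1}^*,x_{i+1}^*\rangle\ge0$, so $\|x_i^*\|$ is non-increasing. By (6), $\sum_{i\ge3}\lambda_i\|x_i^*\|^2\le f(x_2)<\infty$. Hence (2) implies $x_i^*\to0$. The sequence is bounded by (7), so $f(x_i)\to0$ by (5). Its cluster points therefore lie in $S$, and (7) shows that it converges to a point of $S$.

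Suppose that $N\ge2$ and $x_N\notin S$. For $2\le i\le N$ we have $f(x_i)\ge\tau_N\delta_i$, and so $\|x_i^*\|\ge\tau_N$ by (5). Taking $s=\Pi_S(x_{i-1})$ in (7) gives $\delta_{i-1}\ge\delta_i+\lambda_i\tau_N$. Therefore

$$\sum_{i=2}^N\lambda_i\le\frac{\delta_1-\delta_N}{\tau_N}. \tag{8}$$

This is the usual distance estimate for sharp minima [3, 13]. It implies (3), since $f(x_1)\ge\tau_N\delta_1$ by (6). Our main result determines how $\tau_N$ can behave.

**Theorem 2.1** *Let $\{x_i\}$ be generated by (1) with step lengths satisfying (2), and let $z\in S$ be its limit.*

*(a) If the method terminates, then for every $N\ge2$ with $x_N\notin S$ we have $\tau_N\ge\beta(z)$ and*

$$\sum_{i=2}^N\lambda_i\le\frac{\operatorname{dist}(x_1,S)-\operatorname{dist}(x_N,S)}{\beta(z)} . \tag{9}$$

*(b) If the method does not terminate, then $\tau_N\to0$, and every cluster point of $\{(x_i-z)/\|x_i-z\|\}$ is a flat normal at $z$.*

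*Proof.* (a) Write $\beta=\beta(z)$, and let $M\ge N$ be the last index with $x_M\notin S$. We prove by backward induction that

$$f(x_i)\ge\beta\|x_i-z\|\qquad\text{for } i=M,M-1,\dots,1. \tag{10}$$

Since $x_{M+1}=z$, the non-zero vector $x_M-z=\lambda_{M+1}x^*_{M+1}$ lies in $K(z)$. Thus (4) gives (10) for $i=M$. In particular $\beta<\infty$, because $M\ge2$ makes $f(x_M)$ finite.

Suppose that (10) holds for some $i$ with $2\le i\le M$. As $0<\delta_i\le\|x_i-z\|$, relation (5) gives $\|x_i^*\|\ge\beta$. Then (6) yields

$$f(x_{i-1})\ge\beta\|x_i-z\|+\beta\|x_{i-1}-x_i\|\ge\beta\|x_{i-1}-z\|.$$

This proves (10). Hence $\tau_N\ge\beta$, and (9) follows from (8).

(b) By (2) and (8), $\tau_N\to0$. Put $r_i=\|x_i-z\|>0$. By (5), $f(x_i)\le\|x_i^*\|r_i=o(r_i)$. By (7), $\|z-s\|\le\|x_i-s\|$ for all $s\in S$. Lemma 2.2 now applies. □

**Corollary 2.1** *Under the hypotheses of Theorem 2.1, the following hold.*

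*(a) The method terminates if $f$ is normally sharp at $z$. In particular, it terminates from every starting point if $S$ is a set of normally sharp minima.*

*(b) If the method terminates, then $x_N=z$ for every $N\ge2$ with $\sum_{i=2}^N\lambda_i\ge\operatorname{dist}(x_1,S)/\beta(z)$.*

*Proof.* A sequence of unit vectors has a cluster point, so (a) follows from Theorem 2.1(b). Part (b) follows from (9), because $x_N\notin S$ would give $\operatorname{dist}(x_N,S)>0$. □

By Lemma 2.1(b), this result contains [6, Corollary 2.1] and the bound $\operatorname{dist}(x_1,S)/\alpha$ quoted in the introduction.

The gain in the constant can be arbitrarily large even for polyhedral functions. For $f(\xi,\eta)=\max\{0,-\xi-\eta,-\epsilon\xi\}$ with $\epsilon>0$, the points $(-r,r)$ show that any modulus valid near the origin is at most $\epsilon$. On the other hand $\beta(0)\ge1$, since $(-1,-1)\in\partial f(0)$ and $K(0)$ lies in the non-positive quadrant.

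By Lemma 2.1(a), Abadie's condition $K(z)=N_S(z)$ also implies normal sharpness at $z$. The next example shows that neither this condition nor any Hölder error bound is needed. It uses the finite non-negative convex function

$$h(\xi,\eta)=\max_{t\ge0}\ t^4(2t\eta-t^2-\xi),$$

which vanishes exactly where $\xi\ge(\eta_+)^2$. For $t>0$, the affine function with parameter $t$ is active at $(t^2,t)$, so $t^4(-1,2t)\in\partial h(t^2,t)$. If $\|(\xi,\eta)\|=r\le1$, the bracket is at most $\eta^2-\xi\le2r$, and it is positive only for $t<3\sqrt r$. Hence

$$h(x)\le162\|x\|^3\qquad\text{for }\|x\|\le1. \tag{11}$$

We shall also use the rule that the subdifferential of a maximum of finitely many finite convex functions is the convex hull of the subdifferentials of the active ones.

**Example 2.1** Let $f=\max\{h,-\xi-\eta\}$, so that $S=\{\xi\ge\max\{(\eta_+)^2,-\eta\}\}$. At each boundary point of $S$ other than the origin, the normal cone is a ray generated by a subgradient. The cone $N_S(0)$ is generated by $(-1,0)$ and $(-1,-1)$, and $\partial f(0)$ is the segment from $0$ to $(-1,-1)$. Both generators have positive inner product with $(-1,-1)$. So $S$ is a set of normally sharp minima, and under (2) the method always terminates.

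However, $K(0)\ne N_S(0)$. Moreover $f(-r,r)=O(r^3)$ as $r\downarrow0$, while $\operatorname{dist}((-r,r),S)\ge r$. Thus the minima are not boundedly weak sharp.

Now replace the weight $t^4$ in $h$ by $e^{-1/t}$, with value $0$ at $t=0$. The same reasoning applies, and (11) improves to $h(x)\le2\|x\|\exp(-1/(3\sqrt{\|x\|}))$. In that case no inequality $f\ge c\operatorname{dist}(\cdot,S)^q$ with $c,q>0$ holds near the origin.

A growth condition, such as weak sharpness, is inherited by every larger function that vanishes on $S$. For finite functions, normal sharpness is the weakest condition of this kind that ensures termination. The constant in (9) is also exact for each such function.

**Theorem 2.2** *Suppose that $f$ is finite on $\mathbb R^n$.*

*(a) Let $z\in S$ with $\partial f(z)\ne\{0\}$, and let $\beta'>\beta(z)$. Then some sequence satisfying (1) and (2) terminates at $z$ and violates (9) with $\beta'$ in place of $\beta(z)$.*

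*(b) Let $\mathcal G$ be the set of finite convex functions $g\ge f$ that vanish on $S$. Then $S$ is a set of normally sharp minima for $f$ if and only if the method terminates for every $g\in\mathcal G$, every starting point and all step lengths satisfying (2).*

*(c) If $f$ has a flat normal, then there are a function $g\in\mathcal G$ with $\partial g=\partial f$ on $S$ and a starting point from which the method for $g$ does not terminate for any step lengths.*

*Proof.* (a) The function $\sigma_z=f'(z;\cdot)$ is continuous. So there is a non-zero $v\in\partial f(z)$ such that $d=v/\|v\|$ satisfies $f'(z;d)<\beta'$. Fix $t>0$ so small that $f(z+2td)-f(z+td)<t\beta'$.

Put $x_2=z+td$ and take $x_2^*\in\partial f(x_2)$. Then $\delta_2=t$ and $\langle x_2^*,d\rangle<\beta'$. Let $x_1=x_2+\lambda_2x_2^*$, $\lambda_3=t/\|v\|$, and $\lambda_i=1$ for $i>3$. The method produces $x_1,x_2,z,z,\dots$, and for small $\lambda_2$,

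$$\delta_1-\delta_2\le\|td+\lambda_2x_2^*\|-t=\lambda_2\langle x_2^*,d\rangle+o(\lambda_2)<\beta'\lambda_2 .$$

(b) Each $g\in\mathcal G$ has solution set $S$, and $\partial g(z)\supset\partial f(z)$ for $z\in S$. So normal sharpness passes from $f$ to $g$, and Corollary 2.1 applies. The converse follows from (c).

(c) Let $d$ be a flat normal at $z$. The function $\psi(t)=f(z+t_+d)$ is convex. Since $f'(z;d)=0$, it is differentiable with $\psi'(t)=0$ at every $t\le0$. Put

$$g(x)=\max\{f(x),\ \psi(\langle d,x-z\rangle)\}.$$

On $S$ the second term vanishes together with its gradient. Thus $g\in\mathcal G$ and $\partial g=\partial f$ on $S$. The two terms agree at $z+td$ for $t\ge0$, so $\partial\psi(t)\,d\subset\partial g(z+td)$ for such $t$.

Apply (1) to $\psi$ from $t_1=1$, with any step lengths. If $t_{i+1}\le0$, then $\psi'(t_{i+1})=0$ and $t_i=t_{i+1}$. By induction, all $t_i$ are positive. The sequence generated for $g$ from $z+d$ is therefore $\{z+t_id\}$, which never meets $S$. □

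We turn to conditions that are necessary for termination on $f$ itself, where $f$ may again take the value $+\infty$.

**Lemma 2.3** *The set $\partial f(p)$ is contained in $E^\perp$ and is the same for all $p\in\operatorname{ri}S$. If $f$ is normally sharp at such a point, then there is $\alpha>0$ with*

$$f(x)\ge\alpha\operatorname{dist}(x,\operatorname{aff}S)\qquad\forall x\in\mathbb R^n. \tag{12}$$

*Proof.* We have $\partial f(p)\subset N_S(p)=E^\perp$. If $v\in\partial f(p)$ and $s\in S$, then $f(x)\ge\langle v,x-p\rangle=\langle v,x-s\rangle$ for all $x$, so $v\in\partial f(s)$. This proves the first assertion.

Under normal sharpness, lower semicontinuity gives $\alpha>0$ with $\sigma_p(d)\ge\alpha\|d\|$ for all $d\in E^\perp$. Since $\sigma_p(x-p)=\sigma_p(\Pi_{E^\perp}(x-p))$, relation (4) yields (12). □

**Theorem 2.3** *Fix step lengths satisfying (2), and suppose that the method (1) terminates from every $x_1\in\mathbb R^n$. Then*

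*(a) inequality (12) holds for some $\alpha>0$;*

*(b) $\partial f(z)\cap E\ne\{0\}$ for every $z\in S\setminus\operatorname{ri}S$.*

*Proof.* Let $R(y)$ be the limit of the sequence started at $y$. The map $R:\mathbb R^n\to S$ fixes every point of $S$. It is non-expansive, being a pointwise limit of compositions of resolvents. Corollary 2.1(b) with $N=2$ shows that

$$\operatorname{dist}(y,S)\le\lambda_2\,\beta(R(y))\quad\Longrightarrow\quad y-R(y)\in\lambda_2\,\partial f(R(y)). \tag{13}$$

Fix $p\in\operatorname{ri}S$. By Lemma 2.3, $\beta$ is equal to $\beta(p)$ throughout $\operatorname{ri}S$.

(a) Let $d\in N_S(p)$ be a unit vector, and let $y=p+td$ with $t>0$. Since $\|R(y)-p\|\le t$, for small $t$ we have $R(y)\in\operatorname{ri}S$ and $t\le\lambda_2\beta(p)$. By (13), $y-R(y)$ is normal to $S$ at $R(y)$, so $R(y)=\Pi_S(y)=p$. Then (13) reads $td\in\lambda_2\partial f(p)$, whence $\sigma_p(d)>0$. Thus $f$ is normally sharp at $p$, and Lemma 2.3 gives (12).

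(b) We look for a starting point in $(\operatorname{aff}S)\setminus S$, close to $z$, whose limit is exactly $z$. Put $u=p-z$ and $H=E\cap u^\perp$. Define the convex function

$$\gamma(w)=\inf\{t\in\mathbb R\mid z+w+tu\in S\},\qquad w\in H.$$

We have $\gamma\le1$ near $0$ because $p\in\operatorname{ri}S$. Also $\gamma(0)=0$, since $z+tu\in S$ with $t<0$ would imply $z\in\operatorname{ri}S$. Hence $\gamma$ is finite and continuous near $0$.

Let $\epsilon>0$ be small and put $\rho=\epsilon\|u\|$. For $w\in H\cap\rho\mathbb B$, set

$$b(w)=z+w+\gamma(w)u\in S,\qquad y(w)=b(w)-\epsilon u\in(\operatorname{aff}S)\setminus S .$$

Since $R(b(w))=b(w)$, we have $\|b(w)-R(y(w))\|\le\rho$. So the continuous map

$$w\mapsto\Pi_H\big(b(w)-R(y(w))\big)=w-\Pi_H\big(R(y(w))-z\big)$$

sends $H\cap\rho\mathbb B$ into itself. By Brouwer's theorem it has a fixed point $w$. Write $y=y(w)$. The vector $R(y)-z$ lies in $E$ and is orthogonal to $H$. Hence $R(y)=z+tu$ for some $t$, and $t\ge\gamma(0)=0$.

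As $\epsilon\to0$ we have $y\to z$, and so $R(y)\to z$. We may therefore choose $\epsilon$ such that $t<1$ and $\rho\le\lambda_2\min\{\beta(z),\beta(p)\}$. Then $R(y)$ either equals $z$ or lies in $\operatorname{ri}S$. Since $\operatorname{dist}(y,S)\le\rho$, implication (13) applies in both cases.

Consequently $(y-R(y))/\lambda_2$ is a non-zero element of $\partial f(R(y))\cap E$. By Lemma 2.3 this is impossible if $R(y)\in\operatorname{ri}S$. So $R(y)=z$, and (b) follows. □

We say that $S$ has *acute normal cones* if, for every $z\in S$, any two non-zero vectors of $N_S(z)\cap E$ have positive inner product. This holds when the relative boundary of $S$ is smooth, because each of these cones is then a ray or $\{0\}$.

**Corollary 2.2** *Suppose that $S$ is polyhedral or has acute normal cones. Then the following are equivalent.*

*(a) For some step lengths satisfying (2), the method terminates from every starting point.*

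*(b) For all step lengths satisfying (2), the method terminates from every starting point.*

*(c) $S$ is a set of normally sharp minima.*

*If $S$ is polyhedral, these statements hold if and only if $S$ is a set of weak sharp minima.*

*Proof.* Weak sharpness implies (c) by Lemma 2.1, and (c) implies (b) by Corollary 2.1. Clearly (b) implies (a). Assume (a), so that Theorem 2.3 applies.

Suppose first that $S$ has acute normal cones, and that $d$ is a flat normal at $z$. By (12), $E^\perp\cap\alpha\mathbb B\subset\partial f(z)$, so $\sigma_z(d)=0$ forces $d\in E$. Thus $z\notin\operatorname{ri}S$, and there is a non-zero $v\in\partial f(z)\cap E\subset N_S(z)\cap E$. Then $\sigma_z(d)\ge\langle v,d\rangle>0$, a contradiction. This proves (c).

Suppose next that $S$ is polyhedral. Take an irredundant description

$$S=\{x\in\operatorname{aff}S\mid\langle a_j,x\rangle\le b_j,\ j=1,\dots,q\},\qquad a_j\in E\setminus\{0\},\quad q\ge0 .$$

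For each $j$ there is $z_j\in S$ at which only the $j$th inequality is active. Then $N_S(z_j)\cap E=\mathbb R_+a_j$, and Theorem 2.3(b) gives $c_j>0$ with $c_ja_j\in\partial f(z_j)$. Hence $f(x)\ge c_j(\langle a_j,x\rangle-b_j)_+$ for all $x$. Hoffman's error bound [10] provides $\kappa>0$ such that

$$\operatorname{dist}(x,S)\le\kappa\Big(\operatorname{dist}(x,\operatorname{aff}S)+\sum_{j=1}^q(\langle a_j,x\rangle-b_j)_+\Big)\qquad\forall x\in\mathbb R^n.$$

Together with (12), these inequalities show that $S$ is a set of weak sharp minima. □

The function $f$ need not be polyhedral here. For instance, if $S=\{z\}$, then Rockafellar's condition $0\in\operatorname{int}\partial f(z)$ is necessary as well as sufficient for termination from every starting point.

The next example shows that "acute" cannot be relaxed to allow a right angle.

**Example 2.2** Let

$$f_1=\max\{h,\ -\eta,\ ((-\xi)_+)^2\},\qquad f_2=\max\{h,\ -\eta,\ ((-\xi-\eta)_+)^2\}.$$

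Both functions have the solution set $S=\{\eta\ge0,\ \xi\ge\eta^2\}$. The third terms vanish on $S$ together with their gradients, so $\partial f_1=\partial f_2$ on $S$. As in Example 2.1, there is no flat normal at any $z\ne0$. At the origin the normal cone is the non-positive quadrant and the subdifferential is $\{0\}\times[-1,0]$. So $(-1,0)$ is the only flat normal.

By (11), $(-2r,0)\in\partial f_1(-r,0)$ for $0<r\le1/162$. From such a point, the method for $f_1$ gives $x_{i+1}=x_i/(1+2\lambda_{i+1})$ and never terminates.

For $f_2$, the method terminates from every point whenever (2) holds. Otherwise Theorem 2.1(b) would give $x_i\to0$ and $x_i/\|x_i\|\to(-1,0)$. By (11), $h$ is then inactive at $x_i$ for large $i$. So $x_i^*$ lies in the closed convex cone $Q$ generated by $(0,-1)$ and $(-1,-1)$. Therefore $x_i=\sum_{j>i}\lambda_jx_j^*\in Q$ for large $i$, which contradicts $(-1,0)\notin Q$.

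Thus, for general $S$, termination is not determined by $S$ and the restriction of $\partial f$ to $S$.

## 3 Subgradient Method

We now consider the explicit iteration

$$x_{i+1}=x_i-t_ix_i^*,\qquad x_i^*\in\partial f(x_i),\quad t_i>0. \tag{14}$$

As in [6], we require that, for some $m\in(0,1]$,

$$f(x_{i+1})\le f(x_i)-mt_i\|x_i^*\|^2\ \text{ for all } i,\qquad\text{and}\qquad\sum_{i=1}^\infty t_i=\infty. \tag{15}$$

Deng [6, Theorem 3.1(b)] proved that a bounded sequence of this kind reaches $S$ if the minima are boundedly weak sharp. Normal sharpness is again enough. The distances to points of $S$ need not decrease along (14), so we must control their increase before applying Lemma 2.2.

**Theorem 3.1** *Suppose that $S$ is a set of normally sharp minima. Then every bounded sequence satisfying (14) and (15) reaches $S$ in finitely many iterations.*

*Proof.* Suppose that $x_i\notin S$ for all $i$. Put $\Delta_i=t_ix_i^*\ne0$ and $\delta_i=\operatorname{dist}(x_i,S)$, and note that (5) remains valid.

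By (15), $\sum_it_i\|x_i^*\|^2<\infty$, and so $\liminf_i\|x_i^*\|=0$. Since $f(x_i)$ decreases and $\{\delta_i\}$ is bounded, (5) gives $f(x_i)\to0$. Hence all cluster points lie in $S$, and $\delta_i\to0$. Also $m\|\Delta_i\|\|x_i^*\|\le f(x_i)\le\|x_i^*\|\delta_i$, so $\Delta_i\to0$.

Take $\alpha$ as in (12). Let $I=\{i\mid\|x_i^*\|>\alpha\}$, and put

$$\epsilon_i=\|\Delta_i\|\ \text{ for } i\in I,\qquad\epsilon_i=\|\Pi_E\Delta_i\|\ \text{ for } i\notin I .$$

We claim that

$$\|\Delta_i\|^2\le2t_if(x_i)+\epsilon_i^2\qquad\text{for all } i. \tag{16}$$

This is clear for $i\in I$. For $i\notin I$ we have $\|\Pi_{E^\perp}\Delta_i\|\le t_i\alpha$. By (12), we also have

$$\|\Pi_{E^\perp}\Delta_i\|\le\operatorname{dist}(x_i,\operatorname{aff}S)+\operatorname{dist}(x_{i+1},\operatorname{aff}S)\le2f(x_i)/\alpha .$$

Multiplying these two bounds proves (16).

For $s\in S$, convexity gives $\langle\Delta_i,x_i-s\rangle\ge t_if(x_i)$. With (16), this yields

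$$\|x_{i+1}-s\|^2\le\|x_i-s\|^2+\epsilon_i^2\qquad\forall s\in S. \tag{17}$$

Choose $p\in\operatorname{ri}S$ and $\rho>0$ with $p+(E\cap\rho\mathbb B)\subset S$. Letting $s$ range over this ball gives $\langle\Delta_i,x_i-p\rangle\ge t_if(x_i)+\rho\|\Pi_E\Delta_i\|$. Hence

$$\|x_{i+1}-p\|^2-\|x_i-p\|^2\le\epsilon_i^2-2\rho\|\Pi_E\Delta_i\|. \tag{18}$$

For large $i$ we have $\epsilon_i\le\rho$. The right side of (18) is then at most $\rho\epsilon_i$ if $i\in I$, and at most $-\rho\epsilon_i$ if $i\notin I$. Moreover $\sum_{i\in I}\epsilon_i\le\alpha^{-1}\sum_it_i\|x_i^*\|^2<\infty$. Summing (18) therefore gives $\sum_i\epsilon_i<\infty$.

Let $z\in S$ be a cluster point of $\{x_i\}$. Since $\sum_i\epsilon_i^2<\infty$, relation (17) with $s=z$ shows that $r_i=\|x_i-z\|\to0$. Choose $i_k\to\infty$ with $x^*_{i_k}\to0$, and let $j_k$ maximize $r_j$ over $j\ge i_k$. Then

$$f(x_{j_k})\le f(x_{i_k})\le\|x^*_{i_k}\|\,r_{i_k}=o(r_{j_k}).$$

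For $i\ge j_k$ we have $\epsilon_i\le\|\Delta_i\|\le2r_{j_k}$. Summing (17) over these indices gives, for every $s\in S$,

$$\|z-s\|^2\le\|x_{j_k}-s\|^2+2r_{j_k}\sum_{i\ge j_k}\epsilon_i=\|x_{j_k}-s\|^2+o(r_{j_k}).$$

Lemma 2.2, applied to $y_k=x_{j_k}$, produces a flat normal at $z$. This contradicts the hypothesis. □

The boundedness assumption is automatic if $S$ is bounded, since the level sets of $f$ are then bounded. It is also automatic if $\sup_it_i<\infty$, by [6, Proposition 3.1(c)].
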